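# The Second-Order Rate of Compression with Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compression with actions, an encoder that sees a state sequence non-causally modifies it through a noisy channel, and the output is described losslessly to a decoder with side information. Zhao, Chia and Weissman found the optimal rate. We find the exact $\sqrt n$ term of the optimal description length at every fixed failure probability in $(0,1)$, where a failure is a decoding error or a cost overrun. The result holds for all finite-alphabet memoryless models and all budgets above the minimum feasible cost, without uniqueness, smoothness or positivity assumptions. The term need not have the usual form $\sqrt{n\mathsf V}\,Q^{-1}(\epsilon)$, even for a binary quantizer with faulty output bits.

## I. Introduction

Suppose that a quantizer selects a reconstruction sequence, but some symbols are corrupted before they reach the lossless compressor. The faults affect both the distortion and the number of bits to be sent. This is one instance of the model of Zhao, Chia and Weissman [1]. An action encoder observes states $S^n$ and chooses actions $A^n$ at a cost, and a channel $p(y|a,s)$ produces $Y^n$. A decoder holding $Z^n$ must then recover $Y^n$. For a cost budget $B$, the optimal rate is [1, Theorem 1]
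$$R(B)=\min\; I(V;S|Z)+H(Y|V,Z), \tag{1}$$
where the minimum is over $p(v,a|s)$ with expected cost at most $B$.

We ask how closely this rate can be approached at blocklength $n$ and failure probability $\epsilon$. For finite alphabets and budgets above the minimum feasible cost, we show that the optimal length is $nR(B)+L_\epsilon\sqrt n+o(\sqrt n)$, and we give a single-letter formula for $L_\epsilon$. The main work is the lower bound.

The answer is known when there are no actions [2], [3], and for ordinary lossy compression [4], [5], where the actions are noiseless. With noisy actions, (1) has an auxiliary variable of the Gel'fand–Pinsker type [6]. Second-order achievability results for related problems appear in [7]–[9], and reverse hypercontractivity [10] gives converses of order $\sqrt n$ without sharp constants. The closest work is Zhou's exact second-order solution of the discrete Wyner–Ziv problem [11]. As in [9] and [11], our formula optimizes inside an expectation over the fluctuation of the source type. In the Wyner–Ziv problem, however, the noise acts on an i.i.d. source. Here it acts on inputs that may each depend on the entire state sequence. We know of no earlier second-order result for this model in general.

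Our converse conditions on events of non-vanishing probability, as in the strong converses of [12], [13]. Two further steps make it exact at order $\sqrt n$. First, refining one optimal auxiliary variable into another does not change the noise part of the code length. A single martingale therefore serves under every such conditioning. Second, the variance of this martingale could in principle adapt to past noise, which is how feedback improves second-order rates [14]. We exclude this using Marton's coupling [15].

Section II gives the definitions. Section III contains the theorem, its proof and examples, and Section IV concludes.

## II. Definitions

All alphabets are finite and logarithms are natural. We write $\|\cdot\|$ for the maximum norm of a vector or the operator norm of a matrix, $\Phi$ for the standard normal distribution function, and $Q=1-\Phi$. Constants $C$ do not depend on $n$. The pairs $(S_i,Z_i)$ are i.i.d. with law $p(s,z)$. Symbols of zero marginal probability are discarded.

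### A. Codes

An $(n,M)$ code consists of

- an action encoder $f_a:\mathcal S^n\to\mathcal A^n$;
- a compressor $f_c:\mathcal Y^n\to[1:M]$;
- a decoder $f_d:[1:M]\times\mathcal Z^n\to\mathcal Y^n$.

Given a real cost function $\Lambda$, the code succeeds on the event
$$G=\Big\{f_d(f_c(Y^n),Z^n)=Y^n,\ \ \sum_i\Lambda(A_i,S_i,Y_i)\le nB\Big\}.$$
Let $M^*(n,\epsilon)$ be the least $M$ for which some code has $\Pr(G)\ge1-\epsilon$. The cost in [1] is constrained in expectation. We count an overrun as a failure, as is done for distortion in [4], [5].

Put $X=(S,A)$ and $O=(Y,Z)$. Then $O^n$ is the output of the memoryless channel $W(o|x)=p(z|s)p(y|a,s)$ with input $X^n$. Write the cost as $\Lambda(x,o)$, and let $\bar\Lambda(x)=\sum_oW(o|x)\Lambda(x,o)$. We assume throughout that
$$B>B_{\min}:=\mathrm E\min_a\bar\Lambda(S,a).$$

### B. Test channels

Let $\mathcal P$ be the simplex of pmfs $\pi$ on $\mathcal S\times\mathcal A$. Write $\pi_S$ for the state marginal, $\pi W$ for the output law and $\bar\Lambda(\pi)$ for the mean cost. Define
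$$\ell_\pi(o)=\ln\frac{p(z)}{\pi W(o)},\qquad \varphi(\pi)=D(\pi_S\|p_S)+\sum_o\pi W(o)\ell_\pi(o).$$
The *noise part* of $\ell_\pi$ is the vector $\xi_\pi(x)$ with entries
$$\xi_\pi(x,o)=\ell_\pi(o)-\sum_{o'}W(o'|x)\ell_\pi(o')$$
when $\pi(x)W(o|x)>0$, and zero otherwise. Since $\pi W(o)\ge\pi(x)W(o|x)$, we have $\|\xi_\pi(x)\|\le C(1+|\ln\pi(x)|)$. Hence
$$\sup_{\pi}\sum_x\pi(x)\|\xi_\pi(x)\|^4<\infty. \tag{2}$$
For a vector $u$, let $c(u,x)$ be the covariance matrix of $(u(O),\Lambda(x,O))$ under $W(\cdot|x)$. Put $k(\pi)=\sum_x\pi(x)c(\xi_\pi(x),x)$. Both $\varphi$ and $k$ are continuous on $\mathcal P$.

We identify a test channel with the law $\mu$ of the posterior $P_{X|V}$, which is a probability measure on $\mathcal P$. Define
$$\rho(q,b)=\min\Big\{\int\varphi\,d\mu:\ \int\pi_S\,d\mu=q,\ \int\bar\Lambda\,d\mu\le b\Big\}.$$
By Carathéodory's theorem, $|\mathcal S|+5$ atoms suffice to preserve these integrals and $\int k\,d\mu$. When $q=p_S$, the integral of $\varphi$ is the objective in (1). Thus $\rho(p_S,B)=R(B)$, which we abbreviate to $R$.

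Let $\mathcal M$ be the set of minimizers at $(p_S,B)$, and let
$$\mathcal K=\Big\{\int k\,d\mu:\mu\in\mathcal M\Big\}.$$
This is a compact set of $2\times2$ covariance matrices.

The function $\rho$ is jointly convex, nonincreasing in $b$, and finite near $(p_S,B)$. Its supporting hyperplanes there form a nonempty compact set $\mathcal D$ [16, Sec. 23]. They are the pairs $\psi\in\mathbb R^{\mathcal S}$, $\lambda\ge0$ such that
$$\varphi(\pi)+\lambda\bar\Lambda(\pi)\ge\langle\psi,\pi_S\rangle\ \text{ for all }\pi,\qquad \langle\psi,p_S\rangle=R+\lambda B. \tag{3}$$
For vectors $\Delta$ whose entries sum to zero, the directional derivative is
$$g(\Delta,t):=\max_{(\psi,\lambda)\in\mathcal D}\big(\langle\psi,\Delta\rangle+\lambda t\big)=\lim_{\delta\downarrow0}\frac{\rho(p_S+\delta\Delta,B-\delta t)-R}{\delta}. \tag{4}$$
The convergence is uniform on bounded sets by Dini's theorem. The function $g$ is Lipschitz, and nondecreasing in $t$.

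Fix any pair in $\mathcal D$, and let $\Pi$ be the compact set of $\pi$ attaining equality in (3). Integrating (3) shows that every $\mu\in\mathcal M$ is supported on $\Pi$. For $\pi\in\Pi$ and $x=(s,a)$ with $\pi(x)>0$,
$$\ln\frac{\pi_S(s)}{p(s)}+\sum_oW(o|x)\ell_\pi(o)+\lambda\bar\Lambda(x)=\psi(s). \tag{5}$$
Indeed, stationarity makes the difference of the two sides constant on the support of $\pi$, and its $\pi$-mean is zero.

### C. The limiting success probability

Let $\Phi_K(u,t)=\Pr(N_1\le u,N_2\le t)$ for $(N_1,N_2)\sim\mathcal N(0,K)$, where $K$ may be singular. Define
$$\Gamma(L,\Delta)=\sup_{t\in\mathbb R,\ K\in\mathcal K}\Phi_K\big(L-g(\Delta,t),\,t\big),\qquad F(L)=\mathrm E\,\Gamma(L,\Delta_\infty),$$
where $\Delta_\infty\sim\mathcal N(0,\operatorname{diag}(p_S)-p_Sp_S^{\mathsf T})$. Since $g$ is Lipschitz, there is a constant $C_0\ge 1$ such that
$$\Phi_K\big(L-g(\Delta,t)+\gamma,\ t+\gamma\big)\le\Gamma(L+C_0\gamma,\Delta') \tag{6}$$
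whenever $K\in\mathcal K$ and $\|\Delta-\Delta'\|\le\gamma$.

Let $\Delta_n=\sqrt n(\hat q_n-p_S)$, where $\hat q_n$ is the type of $S^n$. By the central limit theorem, it can be coupled to $\Delta_\infty$ so that $\Delta_n-\Delta_\infty\to0$ in probability.

**Lemma 1.** *For each $\epsilon\in(0,1)$ there is a unique real $L_\epsilon$ such that $F(L)<1-\epsilon$ for $L<L_\epsilon$ and $F(L)>1-\epsilon$ for $L>L_\epsilon$.*

*Proof:* See Appendix A.

## III. Lossless, non-causal case

### A. Second-order rate

**Theorem 1 (Second-order rate).** *For finite alphabets, $B>B_{\min}$ and $0<\epsilon<1$,*
$$\ln M^*(n,\epsilon)=nR(B)+L_\epsilon\sqrt n+o(\sqrt n).$$

*Remarks*

- The formula reflects the order of events. The action encoder sees the type fluctuation $\Delta$. It then chooses an optimal test channel and a cost margin $t\sqrt n$, which changes the mean length by $g(\Delta,t)\sqrt n$. Finally, the noise perturbs the length and the cost by $\sqrt n(N_1,N_2)$.
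- The converse allows the compressor to see $S^n$ and $Z^n$. This extra information therefore has no second-order value.

**Corollary 1 (Dispersion).** *Suppose in addition that $\Lambda$ does not depend on $y$, that $\mathcal D=\{(\psi,\lambda)\}$, and that $\mathcal K$ is a singleton. Then $L_\epsilon=\sqrt{\mathsf V}\,Q^{-1}(\epsilon)$, where, for any optimizer of (1),*
$$\mathsf V=\operatorname{Var}\Big[\ln\frac{p(V|S)}{p(V|Z)}-\ln p(Y|V,Z)+\lambda\Lambda(A,S)\Big].$$

*Proof:* Here $N_2=0$, so $t=0$ is optimal. Thus $F$ is the distribution function of a centered normal variable with variance $\operatorname{Var}\psi(S)+K_{11}$. By (5), the bracketed variable has conditional mean $\psi(S)$ given $(V,X)$. Its mean conditional variance is $K_{11}$. ∎

### B. Proof of achievability for Theorem 1

Fix $L_\epsilon<L<L_1<L_2$ and a small $\gamma>0$. Put $m_n=\exp(nR+L_2\sqrt n)$. Choose $T$ so that $\Pr(\|\Delta_n\|>T)\le\gamma$ for all $n$, and $\Pr(|N_2|>T)\le\gamma$ for all $K\in\mathcal K$.

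*Codebook generation.* Do the following for each type $q=p_S+\Delta/\sqrt n$ with $\|\Delta\|\le T$.

- Choose $K\in\mathcal K$ and $|t|\le T$ with
$$\Phi_K(L_1-g(\Delta,t),t)\ge\Gamma(L_1,\Delta)-2\gamma.$$
This is possible because lowering $t$ to $T$ loses at most $\gamma$, and any $t<-T$ yields at most $\gamma$.
- Let $\delta=n^{-1/4}$. Take $\mu\in\mathcal M$ with covariance $K$, and take $\mu'$ attaining $\rho(p_S+\delta\Delta,B-\delta(t+\gamma))$, each with at most $|\mathcal S|+5$ atoms. The mixture $(1-\delta)\mu+\delta\mu'$ has state marginal $q$, cost at most $B-(t+\gamma)/\sqrt n$, and covariance $K+o(1)$. By (4), its mean of $\varphi$ is
$$R+\big(g(\Delta,t+\gamma)+o(1)\big)/\sqrt n. \tag{7}$$
- Round the corresponding law of $(V,S,A)$ to an $n$-type $P_q$ with state marginal $q$. This changes the mean of $\varphi$ and the cost by $O(n^{-1}\ln n)$, and the covariance by $o(1)$.
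- By type covering [17], choose a set $\mathcal C_q$ of at most $\exp(nI(V;S)+O(\ln n))$ sequences $v^n$ such that every $s^n$ of type $q$ has joint type $P_q(v,s)$ with one of them.

All error terms are uniform in $q$. Let $\nu(o^n)$ be the mixture of the laws $\prod_iP_q(o_i|v_i)$ obtained by drawing $q$ uniformly from these types, and then $v^n$ uniformly from $\mathcal C_q$. Define the list
$$\mathcal L(z^n)=\{y^n:\nu(y^n,z^n)\ge n\,p(z^n)/m_n\}.$$
Then $\mathrm E|\mathcal L(Z^n)|\le m_n/n$. Assign the sequences $y^n$ independently and uniformly to $\lceil m_n\rceil$ bins.

*Encoding.* If $s^n$ has one of the selected types, the action encoder picks $v^n\in\mathcal C_q$ and $a^n$ so that $(v^n,s^n,a^n)$ has type $P_q$. Otherwise it acts arbitrarily. The compressor sends the bin of $Y^n$.

*Decoding.* The decoder outputs the member of $\mathcal L(Z^n)$ in that bin, if there is exactly one.

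*Analysis of probability of error.* A wrong member of the list falls in the transmitted bin with probability at most $1/n$.

Fix $s^n$ of a selected type, and write $\pi_v=P_q(\cdot|v)$. The true output is in the list if
$$nI(V;S)+\sum_i\ell_{\pi_{v_i}}(O_i)+O(\ln n)\le\ln m_n.$$
The mean of the left side is at most $n$ times (7), because $I(V;S)\le\mathrm E D((\pi_V)_S\|p_S)$.

The pairs $(\ell_{\pi_{v_i}}(O_i),\Lambda(x_i,O_i))$ are independent and bounded by $O(\ln n)$. By Lindeberg's theorem and compactness of $\mathcal K$, the law of their centered sum divided by $\sqrt n$ is within $o(1)$ of $\mathcal N(0,K)$ in Prokhorov distance, uniformly in $s^n$. The list and cost conditions both hold if this normalized sum is coordinatewise at most
$$\big(L_2-g(\Delta,t+\gamma)-o(1),\ \ t+\gamma-o(1)\big).$$
For $\gamma$ small relative to $L_2-L_1$, this has probability at least $\Gamma(L_1,\Delta)-2\gamma-o(1)$.

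Averaging over $S^n$ and using (6), some binning has
$$\Pr(G)\ge F(L)-3\gamma-o(1),$$
which exceeds $1-\epsilon$ for small $\gamma$ and large $n$. Since $\Pr(G)\le m_n/n$, we also have $m_n\to\infty$, so rounding $m_n$ is harmless. Letting $L_2\downarrow L_\epsilon$ completes the proof. ∎

### C. Proof of converse for Theorem 1

Consider codes with $\ln M\le nR+L\sqrt n$ along a sequence of blocklengths. By Lemma 1, it suffices to prove
$$\limsup\Pr(G)\le F(L')\quad\text{for every }L'>L. \tag{8}$$
We may assume that $\Pr(G)$ is bounded away from zero. Let $P$ be the law of $(X^n,O^n)$, and set $V_i=(O^{i-1},S_{i+1}^n)$.

We start with the property of optimal test channels on which the proof rests.

**Lemma 2 (Rigidity).** *Let $\Theta_n,\Theta'_n$ be random elements of $\mathcal P$ with $\mathrm E[\Theta_n'|\Theta_n]=\Theta_n$. Let $\bar X_n$ have conditional law $\Theta_n'$ given $(\Theta_n,\Theta_n')$. If the distances of $\Theta_n$ and $\Theta'_n$ from $\Pi$ tend to zero in probability, then*
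$$\mathrm E\|\xi_{\Theta_n'}(\bar X_n)-\xi_{\Theta_n}(\bar X_n)\|^2\to0.$$

*Proof:* Suppose that $\pi\in\Pi$ gives positive mass to both $(s,a)$ and $(s,a')$. Then $W(\cdot|s,a)=W(\cdot|s,a')$. Otherwise, moving mass between these two points leaves $\pi_S$ fixed and makes $\varphi$ strictly concave along a segment through $\pi$, which contradicts (3). So under $\pi$, the law of $O$ given $X$ depends only on $S$.

Take any subsequential limit in distribution $(\Theta,\Theta',X)$. The two conditional relations pass to the limit, since they can be tested against continuous functions. Also, $\Theta,\Theta'\in\Pi$ almost surely.

Condition on $\Theta=\pi$ and draw $O\sim W(\cdot|X)$. By the first paragraph, $\Theta'-S-O$ is a Markov chain. Since $\varphi$ agrees with a linear function on $\Pi$,
$$0=\varphi(\pi)-\mathrm E\varphi(\Theta')=I(\Theta';O)-I(\Theta';S)=-I(\Theta';S|O).$$
The laws of $\Theta'$ given $S=s$ and given $O=o$ therefore agree whenever $(s,o)$ has positive probability. By Bayes' rule, almost surely,
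$$\frac{\Theta'W(o)}{\pi W(o)}=\frac{\Theta'_S(s)}{\pi_S(s)}.$$
Hence $\ell_{\Theta'}-\ell_\pi$ is constant on the support of $W(\cdot|X)$, and $\xi_{\Theta'}(X)=\xi_\Theta(X)$.

Almost surely $\Theta(X)>0$ and $\Theta'(X)>0$, and $\xi$ is continuous at such points. The difference in the lemma thus tends to zero in probability. Its square is uniformly integrable by (2). ∎

*Change of measure.* Call a sequence of laws $\tilde P$ of $(X^n,O^n,J)$ *admissible* if $J$ is finite-valued and, for some constant $C$,
$$\tilde P_{X^nO^n}\le C\,P(\cdot|G),\qquad H(J)=o(n).$$
Under $\tilde P$, let $\tilde\pi_i$ be the law of $X_i$ given $(V_i,J)$, and let $\tilde W_i$ be the law of $O_i$ given $(X_i,V_i,J)$. Let $\tilde\mu_n$ be the average over $i$ of the laws of $\tilde\pi_i$. Put
$$\kappa=D(\tilde P_{X^nO^n}\|P)+H(J)=O(1)+H(J).$$

**Lemma 3.** *Let $\tilde P$ be admissible. If the vectors $u_i$ are functions of $(X_i,V_i,J)$ with mean zero under $W(\cdot|X_i)$, then*
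$$\Big|\sum_i\tilde{\mathrm E}\,u_i(O_i)\Big|\le\Big(2\kappa\sum_i\tilde{\mathrm E}\|u_i\|^2\Big)^{1/2}. \tag{9}$$
*Moreover,*
$$\ln M\ge\sum_i\tilde{\mathrm E}\big[\varphi(\tilde\pi_i)+\xi_{\tilde\pi_i}(X_i,O_i)\big]-2\kappa, \tag{10}$$
*and every weak limit point of $\tilde\mu_n$ belongs to $\mathcal M$.*

*Proof:* All entropies are computed under $\tilde P$. Convexity of divergence and the chain rule give
$$\sum_i\tilde{\mathrm E}D\big(\tilde W_i\|W(\cdot|X_i)\big)\le\tilde{\mathrm E}D\big(\tilde P_{O^n|X^n,J}\|W^n(\cdot|X^n)\big)\le\kappa. \tag{11}$$
The Pinsker and Cauchy–Schwarz inequalities now give (9). Next,
$$\begin{aligned}
\ln M&\overset{(a)}\ge H(Y^n|Z^n,J)\\
&\ge H(O^n|J)+\sum_i\tilde{\mathrm E}\ln p(Z_i)\\
&\overset{(b)}=H(S^n|J)+\sum_i\big[H(O_i|V_i,J)-H(S_i|V_i,J)+\tilde{\mathrm E}\ln p(Z_i)\big]\\
&\overset{(c)}\ge\sum_i\big[\tilde{\mathrm E}D((\tilde\pi_i)_S\|p_S)+H(O_i|V_i,J)+\tilde{\mathrm E}\ln p(Z_i)\big]-\kappa\\
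&\overset{(d)}\ge\sum_i\tilde{\mathrm E}\big[D((\tilde\pi_i)_S\|p_S)+\ell_{\tilde\pi_i}(O_i)\big]-2\kappa .
\end{aligned}$$
Here (a) holds because, on $G$, each $z^n$ leaves at most $M$ possible values of $y^n$. Step (b) telescopes $H(O^i,S_{i+1}^n|J)$ over $i$. Step (c) uses $H(S^n|J)\ge-\sum_i\tilde{\mathrm E}\ln p(S_i)-\kappa$. For (d), data processing and (11) give $\sum_i\tilde{\mathrm E}D(\tilde P_{O_i|V_i,J}\|\tilde\pi_iW)\le\kappa$. The last line is the right side of (10).

By (2) and (9), the $\xi$ terms in (10) sum to $o(n)$. So $\int\varphi\,d\tilde\mu_n\le R+o(1)$. Since the cost constraint holds on $G$, applying (9) to $\Lambda-\bar\Lambda$ gives $\int\bar\Lambda\,d\tilde\mu_n\le B+o(1)$. Finally, the average state marginal has divergence at most $\kappa/n$ from $p_S$. Every limit point is therefore feasible and optimal. ∎

*A common martingale.* Let $\pi_i$ be the law of $X_i$ given $V_i$ under $P(\cdot|G)$. Regard it as a function of $V_i$, defined arbitrarily at values of probability zero. Put
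$$\eta_i=\xi_{\pi_i}(X_i)\,\mathbf 1\{\|\xi_{\pi_i}(X_i)\|\le n^{1/8}\},$$
$$N_{1,n}=\frac1{\sqrt n}\sum_i\eta_i(O_i),\qquad N_{2,n}=\frac1{\sqrt n}\sum_i\big(\Lambda(X_i,O_i)-\bar\Lambda(X_i)\big).$$
The vector $\eta_i$ is a function of $(X_i,V_i)$ and has mean zero under $W(\cdot|X_i)$. So under the original law $P$, given $S^n$, the pair $(N_{1,n},N_{2,n})$ is a sum of martingale differences. Its predictable covariance is
$$K_n=\frac1n\sum_ic(\eta_i,X_i).$$

**Lemma 4.** *For every admissible $\tilde P$,*
$$\sum_i\tilde{\mathrm E}\|\eta_i-\xi_{\tilde\pi_i}(X_i)\|^2=o(n).$$
*Consequently $\tilde{\mathrm E}\|K_n-\tilde K_n\|\to0$, where $\tilde K_n=\frac1n\sum_ic(\xi_{\tilde\pi_i}(X_i),X_i)$.*

*Proof:* Write $P(\cdot|G)=C^{-1}\tilde P_{X^nO^n}+(1-C^{-1})P'$, with $C>1$ and $P'$ a probability law. Let $J^+$ equal $J$ on the first component and a new symbol on the second. The resulting law is admissible, since $H(J^+)\le H(J)+\ln2$. So is $P(\cdot|G)$ with constant $J$.

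Let $\pi_i^+$ be the law of $X_i$ given $(V_i,J^+)$, and let $I$ be an independent uniform index. By Lemma 3, both $\pi_I$ and $\pi_I^+$ approach $\Pi$ in probability. Also, $\pi_i$ is the conditional mean of $\pi_i^+$ given $V_i$. Lemma 2 therefore applies to $(\pi_I,\pi_I^+,X_I)$.

Restricting to the first component, where $\pi_i^+=\tilde\pi_i$, costs at most a factor $C$. By (2), the truncation in $\eta_i$ contributes a mean square error of $O(n^{-1/4})$ per symbol. This proves the first claim. The second follows from (2), Cauchy–Schwarz and
$$\|c(u,x)-c(u',x)\|\le C\|u-u'\|(1+\|u\|+\|u'\|).\qquad∎$$

We can now turn the bound in expectation (10) into a bound on almost all successful outcomes.

**Lemma 5.** *For each $(\psi,\lambda)\in\mathcal D$ and $\gamma>0$, the event*
$$E=G\cap\Big\{\sum_i\big(\psi(S_i)-\lambda\bar\Lambda(X_i)\big)+\sqrt n\,N_{1,n}>\ln M+\gamma\sqrt n\Big\}$$
*has probability tending to zero.*

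*Proof:* Otherwise, along a subsequence, $\tilde P=P(\cdot|E)$ with constant $J$ is admissible and has $\kappa=O(1)$. By (9) and Lemma 4, replacing $\xi_{\tilde\pi_i}(X_i,O_i)$ by $\eta_i(O_i)$ changes (10) by $o(\sqrt n)$. Then (3) gives
$$\ln M\ge\tilde{\mathrm E}\Big[\sum_i\big(\psi(S_i)-\lambda\bar\Lambda(X_i)\big)+\sqrt n\,N_{1,n}\Big]-o(\sqrt n).$$
This contradicts the definition of $E$. ∎

*The covariance does not adapt to the noise.* We use Marton's inequality [15]: if $\nu_0$ is a product law on $n$ coordinates, any law $\nu_1$ can be coupled to it with expected Hamming distance at most $\sqrt{nD(\nu_1\|\nu_0)/2}$.

**Lemma 6.** *There are functions $\bar K_n:\mathcal S^n\to\mathcal K$ and numbers $\gamma_n\to0$ such that*
$$\Pr\big(G\cap\{\|K_n-\bar K_n(S^n)\|>\gamma_n\}\big)\to0.$$

*Proof:* By (2), $K_n$ is tight under $P(\cdot|G)$. We first show that its distance from $\mathcal K$ tends to zero in probability under this law. If not, some closed ball $\mathcal B$ disjoint from $\mathcal K$ has $\Pr(G\cap\{K_n\in\mathcal B\})$ bounded below along a subsequence. Conditioning on this event gives an admissible law with $\tilde{\mathrm E}K_n\in\mathcal B$. But Lemmas 3 and 4 show that $\tilde{\mathrm E}K_n=\int k\,d\tilde\mu_n+o(1)$ approaches $\mathcal K$, a contradiction.

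Next, let $O'^n$ be a second channel output, independent of $O^n$ given $S^n$. Define $G'$ and $K_n'$ from it. We claim that, for each $\gamma>0$,
$$\Pr\big(G\cap G'\cap\{\|K_n-K_n'\|>\gamma\}\big)\to0. \tag{12}$$
Suppose not. By tightness and a finite covering, there are disjoint closed balls $\mathcal B_1,\mathcal B_2$ and $\beta>0$ such that the events $E_j=G\cap\{K_n\in\mathcal B_j\}$ satisfy
$$\mathrm E\big[P(E_1|S^n)P(E_2|S^n)\big]\ge2\beta$$
along a subsequence. The set $\mathcal U$ of $s^n$ for which both conditional probabilities are at least $\beta$ then has probability at least $\beta$.

Construct a new joint law as follows. Draw $S^n$ conditioned on $\mathcal U$. Given $S^n=s^n$, draw $O^n\sim P(\cdot|s^n,E_1)$ and $O'^n\sim P(\cdot|s^n,E_2)$. Both laws have divergence at most $\ln(1/\beta)$ from the product law $W^n(\cdot|x^n)$. We can therefore couple them with expected Hamming distance $O(\sqrt n)$.

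Let $J$ list the positions where the two outputs differ, together with both symbols at those positions. Then $H(J)=O(\sqrt n\ln n)$. The laws of $(X^n,O^n,J)$ and $(X^n,O'^n,J)$ are both admissible, with $C=\beta^{-2}$.

Given $J$, the prefixes $O^{i-1}$ and $O'^{i-1}$ determine each other. The two posteriors $\tilde\pi_i$ thus coincide, and so do the two matrices $\tilde K_n$. Applying Lemma 4 twice gives $\tilde{\mathrm E}\|K_n-K_n'\|\to0$. This is impossible, because $K_n\in\mathcal B_1$ and $K_n'\in\mathcal B_2$. So (12) holds.

Finally, let $\bar K_n(s^n)$ minimize $\mathrm E[\min(1,\|K_n-K\|)\mid s^n,G]$ over $K\in\mathcal K$, and call the minimum $e(s^n)$. The choice is arbitrary when $P(G|s^n)=0$. Compare the minimizer with a point of $\mathcal K$ nearest to $K_n'$, for the conditionally independent copy in (12). The first paragraph and (12) give
$$\mathrm E[P(G|S^n)^2e(S^n)]\to0.$$
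Since $e\le1$, Cauchy–Schwarz gives $\mathrm E[P(G|S^n)e(S^n)]\to0$. The lemma follows for $\gamma_n$ tending to zero slowly enough. ∎

Lemma 6 controls $K_n$ only on $G$, so we need the following form of the martingale central limit theorem.

**Lemma 7.** *Fix $\gamma>0$ and sequences $a_n,\gamma_n\to0$. Let $N_n$ be a sum of $n$ martingale differences in $\mathbb R^2$, each bounded by $a_n$, with predictable covariance $K_n$. Uniformly over these martingales, $K\in\mathcal K$ and $u,t\in\mathbb R$,*
$$\Pr\big(N_n\le(u,t),\ \|K_n-K\|\le\gamma_n\big)\le\Phi_K(u+\gamma,t+\gamma)+o(1).$$

*Proof:* See Appendix B.

*Completion of the converse.* Fix $\gamma>0$. By Chebyshev's inequality, choose $T$ so that $\|\Delta_n\|\le T$ and $|N_{2,n}|\le T$ with probability at least $1-\gamma$. Define the following functions of $S^n$:
$$\tau_n=\frac{nB-\sum_i\bar\Lambda(X_i)}{\sqrt n},\qquad t_n=\min(\tau_n,T).$$
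On $G$ we have $N_{2,n}\le\tau_n$. If also $|N_{2,n}|\le T$, then $N_{2,n}\le t_n$ and $|t_n|\le T$. By (3), every pair in $\mathcal D$ satisfies
$$\sum_i\big(\psi(S_i)-\lambda\bar\Lambda(X_i)\big)\ge nR+\sqrt n\big(\langle\psi,\Delta_n\rangle+\lambda t_n\big).$$

Choose a finite subset of $\mathcal D$ that attains the maximum in (4) within $\gamma/2$ whenever $\|\Delta\|,|t|\le T$. Apply Lemma 5 with $\gamma/2$ to each member, and apply Lemma 6. Outside an event of probability $\gamma+o(1)$, success implies
$$N_{1,n}\le L-g(\Delta_n,t_n)+\gamma,\qquad N_{2,n}\le t_n,\qquad\|K_n-\bar K_n(S^n)\|\le\gamma_n.$$
Given $S^n$, the martingale increments are $O(n^{-3/8})$. Hence
$$\begin{aligned}
\Pr(G)&\overset{(a)}\le\mathrm E\,\Phi_{\bar K_n(S^n)}\big(L-g(\Delta_n,t_n)+2\gamma,\ t_n+2\gamma\big)+\gamma+o(1)\\
&\overset{(b)}\le F(L+2C_0\gamma)+\gamma+o(1),
\end{aligned}$$
where (a) is Lemma 7, and (b) uses (6) and the coupling of $\Delta_n$ to $\Delta_\infty$. Since $\gamma$ is arbitrary and $F$ is nondecreasing, (8) follows. ∎

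### D. Examples

There is no side information in these examples. We write $H_2$ for the binary entropy in nats.

*1) Costly flips.* We begin with the binary example of [1]. The state is a fair bit, $Y=S\oplus A\oplus U$ with independent $U\sim\mathrm{Bern}(\alpha)$, and the cost is $A$. Assume $0<\alpha<1/2$ and $0<B<1/2$. Put
$$b^*=1-e^{-H_2(\alpha)},\quad b=\max(B,b^*),\quad\theta=\frac Bb,\quad\lambda=\ln\frac{1-b}b.$$

By the concavity argument in Lemma 2, a minimizer of $\varphi+\lambda\bar\Lambda$ makes $A$ a function of $S$. There are two cases.

- If $S\oplus A$ is constant and $\Pr(A=1)=r$, the value is $\ln2+H_2(\alpha)-H_2(r)+\lambda r$. Its unique minimum is at $r=b$ and equals $\psi_0:=\ln2+H_2(\alpha)+\ln(1-b)$.
- If $A$ is constant, the value is at least $\ln2$. Equality requires $A=0$ and $S$ uniform.

Now $\psi_0\le\ln2$, with equality exactly when $b=b^*$. Put mass $\theta/2$ on each of the two minimizers in the first case, and mass $1-\theta$ on the minimizer in the second. This measure has uniform state marginal and cost $B$, so it is optimal and $(\psi\equiv\psi_0,\lambda)\in\mathcal D$. The marginal and the cost determine these weights, so it is the only optimal measure. Equation (5) at the first two atoms shows that the dual pair is unique as well.

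Let $\sigma^2=\alpha(1-\alpha)$ and $d=\ln\frac{1-\alpha}\alpha$. At the first two atoms, $\ell_\pi$ equals $dU$ plus a constant. At the third it is constant. Corollary 1 gives
$$\mathsf V=\min\Big\{1,\ \frac{B}{1-e^{-H_2(\alpha)}}\Big\}\;\alpha(1-\alpha)\ln^2\frac{1-\alpha}{\alpha}.$$

*2) A faulty quantizer.* Keep the same channel, and regard $S\oplus A$ as the intended reconstruction bit. Let the cost be the actual distortion $\mathbf 1\{Y\ne S\}=A\oplus U$, with $\alpha<B<1/2$.

Since $\bar\Lambda=\alpha+(1-2\alpha)A$, the preceding optimization applies with $B$ replaced by $(B-\alpha)/(1-2\alpha)$. With the resulting $b,\theta,\lambda$, we obtain $g(\Delta,t)=\lambda t/(1-2\alpha)$ and the single covariance matrix
$$K=\sigma^2\begin{pmatrix}\theta d^2&\theta d(1-2b)\\ \theta d(1-2b)&1\end{pmatrix}.$$
Therefore
$$L_\epsilon=\min\Big\{u+\frac{\lambda t}{1-2\alpha}:\ \Phi_K(u,t)\ge1-\epsilon\Big\}.$$
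At $\epsilon=1/2$, feasibility requires $u,t\ge0$. The point $(0,0)$ is infeasible, because the correlation $\sqrt\theta(1-2b)$ is less than one. Thus $L_{1/2}>0$, and no constant $\mathsf V$ gives $L_\epsilon=\sqrt{\mathsf V}Q^{-1}(\epsilon)$ for all $\epsilon$. Without faults, the $\sqrt n$ term for this source vanishes at every $\epsilon$ [5].

*3) A choice of noise.* Let $S$ be non-uniform and $Y=(S,U)$, and take $\Lambda\equiv0$ and $B=1$. A binary action selects one of two laws for $U$. The laws have equal entropy, and their self-informations have variances $0<\sigma_0^2<\sigma_1^2$.

Here $\psi(s)$ is $-\ln p(s)$ plus a constant, and $K_{11}$ ranges over $[\sigma_0^2,\sigma_1^2]$. Thus
$$F(L)=\mathrm E\max_{j\in\{0,1\}}\Phi\Big(\frac{L-\zeta}{\sigma_j}\Big),\qquad\zeta\sim\mathcal N\big(0,\operatorname{Var}\ln p(S)\big).$$
The action encoder selects the less variable noise after a favorable state sequence, and the more variable noise otherwise. By symmetry of $\zeta$, we have $F(0)>1/2$. Since $F$ is continuous, $L_{1/2}<0$.

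## IV. Conclusion and future directions

We have determined the second-order rate of lossless compression with non-causal actions for finite-alphabet memoryless models with $B>B_{\min}$. Covering and binning are optimal to this order once the test channel and the cost margin are chosen according to the state type.

The proof uses compactness and gives no explicit bound on the $o(\sqrt n)$ term. A quantitative version of Lemma 2 would be a first step toward one. We have also not treated the boundary $B=B_{\min}$, causal actions, or lossy reconstruction of $Y^n$.

## Appendix

### A. Proof of Lemma 1

The function $F$ is nondecreasing. Taking $t$ large shows that $F(L)\to1$ as $L\to\infty$. Splitting the supremum at $t=-T$ gives
$$\Gamma(L,\Delta)\le\sup_{K\in\mathcal K}\max\big\{\Pr(N_2\le-T),\ \Pr(N_1\le L-g(\Delta,-T))\big\},$$
so $F(L)\to0$ as $L\to-\infty$. It remains to exclude $F(L)=F(L')\in(0,1)$ with $L'=L+C_0\gamma$ and $\gamma>0$.

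The Gaussian isoperimetric inequality [18] states that the Euclidean $r$-neighborhood of a set of standard Gaussian measure $m$ has measure at least $\Phi(\Phi^{-1}(m)+r)$. Write $(N_1,N_2)$ as $K^{1/2}$ times a standard Gaussian vector. Since $\mathcal K$ is bounded, this inequality and (6) give an $r>0$ such that
$$\Gamma(L',\Delta)\ge\Phi\big(\Phi^{-1}(\Gamma(L,\Delta))+r\big).$$

So $F(L)=F(L')$ forces $\Gamma(L,\Delta_\infty)=\Gamma(L',\Delta_\infty)\in\{0,1\}$ almost surely. The sets $\{\Gamma(L,\cdot)=1\}$ and $\{\Gamma(L',\cdot)=0\}$ are then both nonempty, and their union is dense in the subspace supporting $\Delta_\infty$. By (6), they are at distance at least $\gamma$. This contradicts the connectedness of that subspace. ∎

### B. Proof of Lemma 7

Let $K_{n,i}$ be the predictable covariance through step $i$, and let $I_2$ be the identity matrix. Delete all increments from the first $i$ at which $K_{n,i}\preceq K+\gamma_nI_2$ fails. This decision is predictable. Then append $n$ conditionally i.i.d. centered Gaussian increments, chosen so that the total predictable covariance is exactly $K+\gamma_nI_2$. Call the new sum $N_n'$.

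A martingale array that satisfies the conditional Lindeberg condition, and whose predictable variance converges to a constant, is asymptotically normal with that variance [19, Cor. 3.1]. Both conditions hold for every linear projection of the new array, along any sequence on which $K$ converges. By compactness of $\mathcal K$, the Prokhorov distance between the law of $N_n'$ and $\mathcal N(0,K)$ tends to zero uniformly.

On $\{\|K_n-K\|\le\gamma_n\}$, no increment is deleted, and the appended sum has conditional covariance at most $2\gamma_nI_2$. The probability that this event occurs and $\|N_n'-N_n\|>\gamma/2$ is therefore $O(\gamma_n/\gamma^2)$. The claim follows. ∎
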